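\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mat}{\mathbf}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\pimix}{\boldsymbol{\pi}^{\mathrm{mix}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Expansion and PageRank in Undirected Random Graphs\\ with Prescribed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a uniformly random simple graph with a given degree sequence, of minimum degree $d_{\min}$. We find an explicit function $\Phi$ of the degrees such that every graph with these degrees has conductance at most $\Phi$, while $G$ has conductance at least an absolute constant times $\Phi$ with probability $1-O(2^{-d_{\min}/64})$. Nothing else is assumed about the degrees. Thus, if $d_{\min}\to\infty$, almost every graph is within a constant factor of the best expander with the same degrees.

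We then show that, for a fixed damping factor and a restart distribution within a constant factor of uniform, the degrees asymptotically determine the PageRank of $G$. This holds in total variation if $d_{\min}\to\infty$, and element-wise if $d_{\min}\gg\log n$. Finally, for uniform restarts and for degrees that, relative to their mean, are uniformly integrable and bounded below, we determine exactly when PageRank approaches the mixture of the restart and degree distributions in total variation.
\end{abstract}

\section{Introduction}

PageRank \cite{PBMW} is widely used to rank the vertices of a network and to search for sets of small conductance, which are then read as communities \cite{ACL}. In both uses one wants to know how much of the outcome is explained by the degrees alone. Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii \cite{AKOR} proved that PageRank on an undirected graph, with a delocalized preference vector, is close to a mixture of that vector and the degree distribution. They assumed a bounded ratio of degrees and a strong form of expansion, and they asked whether the first assumption is needed and what happens in power-law graphs. Later work treats more general models with independent edges \cite{LCM,CZR}, and the tail of PageRank in sparse graphs \cite{HHL}.

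The natural model for this question is the uniformly random simple graph with the given degrees. Its edges are dependent, and when the degrees are large and uneven it need not resemble the configuration multigraph. Expansion is classical for random regular graphs \cite{Bol}, and it is known for sparse configuration multigraphs of minimum degree at least three \cite{GMS}. For simple graphs with general degrees there are results on the giant component \cite{JPRR}, on connectivity \cite{GO,ARYuan}, and on diameters and mixing times \cite{ARYap}. There are also approximations by independent-edge graphs in the cut metric \cite{CDS,BH,Meh}, but that metric does not see sets of small volume. We know of no earlier determination of the order of the conductance, or of the asymptotics of PageRank, that allows an arbitrary spread of degrees.

In this paper we obtain both. First, we prove our main result: for every degree sequence, outside an event of probability exponentially small in the minimum degree, the conductance is within an absolute constant factor of an explicit quantity that no graph with those degrees can exceed (Theorem~\ref{th:cond}). This quantity can tend to zero, so the random graph is not always an expander. But if the minimum degree diverges, it fails to be one only when every graph with the same degrees fails.

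Then we show that PageRank with near-uniform restarts concentrates, with or without expansion. It does so in total variation when the minimum degree diverges (Theorem~\ref{th:tv}), and element-wise when the minimum degree is much larger than $\log n$ (Theorem~\ref{th:elem}). We also give a necessary and sufficient condition for the mixture formula of \cite{AKOR} with uniform restarts, for degrees that, relative to their mean, are uniformly integrable and bounded below (Theorem~\ref{th:mix}). In this model a bounded ratio of degrees turns out to be neither necessary nor sufficient. We end with examples and open questions.

\section{Definitions}

Let $V=\{1,\dots,n\}$. A \emph{degree sequence} is a vector $\mat d$ of integers
\[
d_{\max}=d_1\ge d_2\ge\dots\ge d_n=d_{\min}\ge1
\]
for which the set $\mathcal G(\mat d)$ of simple graphs on $V$ with these degrees is nonempty. The ordering matters: a vertex with a smaller label has a degree at least as large. Throughout, $G$ is uniform on $\mathcal G(\mat d)$. We write
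\[
\vol(S)=\sum_{i\in S}d_i,\qquad M_k=d_1+\dots+d_k,\qquad M=M_n,\qquad \overline d=M/n,\qquad \bmu=\mat d/M .
\]
In asymptotic statements $\mat d$ depends on $n$, and $f\ll g$ means $f=o(g)$. Matrices and vectors are set in bold, and inequalities between vectors are entrywise.

Let $e(S)$ be the number of edges between $S$ and $V\setminus S$. The \emph{conductance} is
\[
\phi(G)=\min_{\emptyset\ne S\ne V}\frac{e(S)}{\min\{\vol(S),\vol(V\setminus S)\}} .
\]
Let $\mat A$ be the adjacency matrix, $\mat D=\operatorname{diag}(\mat d)$ and $\mat P=\mat A\mat D^{-1}$. Cheeger's inequality \cite{Chung} states that the second largest eigenvalue of $\mat P$ satisfies $\phi^2/2\le1-\lambda_2\le2\phi$.

Fix a damping factor $\alpha\in(0,1)$, and let $\mat v$ be a probability vector, the preference vector. Put $\overline{\mat A}=\EE\mat A$ and $\overline{\mat P}=\overline{\mat A}\mat D^{-1}$. PageRank and its two approximations are
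\[
\bpi=(1-\alpha)(\mat I-\alpha\mat P)^{-1}\mat v,\qquad
\overline{\bpi}=(1-\alpha)(\mat I-\alpha\overline{\mat P})^{-1}\mat v,\qquad
\pimix=(1-\alpha)\mat v+\alpha\bmu .
\]
The last two are functions of $\mat d$, $\mat v$ and $\alpha$ only.

We use two standard operations that preserve degrees. A \emph{switching} \cite{McKay} replaces two disjoint edges $ab,xy$ by two non-edges $ay,xb$. If every graph in $\mathcal A$ admits at least $f$ switchings into $\mathcal B$, and every graph in $\mathcal B$ arises from at most $g$ of them, then $f\,\PP(\mathcal A)\le g\,\PP(\mathcal B)$. The same holds when switchings are counted with weights.

The second operation is the \emph{trade} of the Curveball algorithm \cite{CBS}. Call two graphs in $\mathcal G(\mat d)$ \emph{$(i,i')$-equivalent} if they agree on the pair $ii'$ and on all pairs disjoint from $\{i,i'\}$, and every other vertex has the same number of neighbours in $\{i,i'\}$ in both.

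\begin{lemma}\label{lem:trade}
Let $i'<i$, $j\notin\{i,i'\}$ and $l\notin\{i,j\}$. If the event $\mathcal F$ is a union of $(i,i')$-equivalence classes, then
\[
\PP(\mathcal F,\ ij\in G)\le\PP(\mathcal F,\ i'j\in G),\qquad
\PP(\mathcal F,\ il\in G,\ ij\in G)\le\PP(\mathcal F,\ il\in G,\ i'j\in G).
\]
\end{lemma}

\begin{proof}
Condition on a class, and let $U$ be the set of vertices outside $\{i,i'\}$ that are adjacent to exactly one of $i,i'$. Then $i$ is joined to a uniformly random $u$-subset of $U$, and $i'$ to the other $u'$ elements, where $u'-u=d_{i'}-d_i\ge0$. If $j\notin U$, both claims are equalities. If $j\in U$, the first is $u\le u'$. The second is $u(u-1)\le uu'$ when $l\in U$. When $l\notin U$ it follows from the first, because the class decides whether $il\in G$.
\end{proof}

\section{Expansion for a general degree sequence}\label{sec:cond}

Define
\begin{equation}\label{eq:Phi}
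\Phi(\mat d)=\min_{\substack{0\le k<l\le n\\ (k,l)\ne(0,n)}}\
\frac{M-M_k-M_l+2kl}{\min\{M_l-M_k,\ M-M_l+M_k\}} .
\end{equation}
The choice $(k,l)=(0,n-1)$ shows that $\Phi\le1$.

\begin{theorem}\label{th:cond}
There is an absolute constant $C$ such that the following hold for every degree sequence $\mat d$.
\begin{enumerate}
\item[(i)] Every graph in $\mathcal G(\mat d)$ has conductance at most $\Phi(\mat d)$.
\item[(ii)] With probability at least $1-C\,2^{-d_{\min}/64}$, we have $\phi(G)\ge\Phi(\mat d)/32000$.
\end{enumerate}
\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item The number $M-M_k-M_l+kl$ is the slack in a Gale--Ryser inequality. So there is only one kind of bottleneck: the $k$ largest degrees use up nearly all edges of the $n-l$ smallest, and this cuts off the vertices in between.
\item The constants are not optimized, and (ii) has content once $d_{\min}$ exceeds an absolute constant. For fixed $d_{\min}$ the failure probability need not tend to zero with $n$, whatever constant replaces $32000$; see Section~\ref{sec:ex}.
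\item A union bound over all sets of a given size cannot prove (ii), since a large set may legitimately have a very small boundary. We instead encode a set by the places where it departs from the ordering by degree, and show that each departure forces boundary edges.
\end{enumerate}

We begin with this encoding. Fix $\emptyset\ne S\ne V$, and call $S$ and $V\setminus S$ the two \emph{sides}. Let $z_j$ be the absolute difference between the numbers of vertices that the two sides have in $\{1,\dots,j\}$. Call $j$ \emph{good} if $z_j=z_{j-1}+1$, and \emph{bad} otherwise. These notions do not depend on the graph. We need three facts.
\begin{enumerate}
\item[(F1)] If $j$ is good, more than $j/2$ of the vertices $1,\dots,j$ are on the side of $j$. If $j$ is bad, at least $j/2$ of them are on the other side.
\item[(F2)] The bad vertices $j$ can be given distinct good partners $j'<j$ on the side opposite to $j$. Indeed, match each downward step of $z$ with the last upward step between the same two heights.
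\item[(F3)] A given set of $r$ vertices is the set of bad vertices of at most $2^{r+1}$ sets $S$. Indeed, it determines $z$, and it remains to choose the leading side in each of at most $r+1$ excursions of $z$ from zero.
\end{enumerate}
Let $r$ be the number of bad vertices and $B$ their volume. The first vertex not on the side of vertex $1$ is bad, so $r\ge1$. Put
\[
s=\min\{\vol(S),\vol(V\setminus S)\},\qquad \tau=\max\{B,\ \Phi s/1000\}\ \ge\ r\,d_{\min}.
\]

\begin{lemma}\label{lem:cut}
For every degree sequence and every $\emptyset\ne S\ne V$, we have $\PP(e(S)\le\tau/16)\le2^{1-\tau/32}$.
\end{lemma}

The proof of this lemma is in Appendix~\ref{ap:cut}.

\begin{proof}[Proof of Theorem~\ref{th:cond}]
By inclusion and exclusion, every graph in $\mathcal G(\mat d)$ satisfies
\begin{equation}\label{eq:quad}
\sum_{a>k}\sum_{b>l}A_{ab}=M-M_k-M_l+\sum_{a\le k}\sum_{b\le l}A_{ab}.
\end{equation}
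The set $\{k+1,\dots,l\}$ sends at most $kl$ edges to $\{1,\dots,k\}$. By (\ref{eq:quad}) it sends at most $M-M_k-M_l+kl$ edges to $\{l+1,\dots,n\}$. This proves (i).

For (ii) we may assume, by enlarging $C$, that $d_{\min}$ exceeds a large absolute constant, and in particular that $d_{\min}\ge1024$.

\emph{Step 1: a locally optimal cut.} Suppose that $\phi(G)<\lambda:=\Phi/32000$. Choose $S\subseteq V$ to minimize
\[
e(S)-\lambda\min\{\vol(S),\vol(V\setminus S)\}.
\]
The minimum is negative, so $\emptyset\ne S\ne V$ and $e(S)<\lambda s\le\tau/32$. Moving a vertex $j$ to the other side changes the second term by at most $\lambda d_j$. Hence $j$ has at least $(1-\lambda)d_j/2\ge2d_j/5$ neighbours on its own side. It therefore suffices to bound $\sum_S\PP(\mathcal E_S)$, where $\mathcal E_S$ is the event that $e(S)\le\tau/32$ and every $j$ has at least $2d_j/5$ neighbours on its own side.

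\emph{Step 2: bad vertices with large labels.} Fix $S$ and put $w_j=\min\{1,\tau/j\}$. We claim that
\begin{equation}\label{eq:ES}
\PP(\mathcal E_S)\le2^r\Big(\prod_{j\text{ bad}}w_j^2\Big)\,\PP(e(S)\le\tau/16).
\end{equation}
Call a set $T$ \emph{admissible} if it consists of bad vertices $j>\tau$, all on one side, and
\[
\prod_{j\in T}w_j^{16}\le\prod_{j\text{ bad}}w_j^2 .
\]
On $\mathcal E_S$ there is an admissible $T$ in which every $j$ has at least $d_j/5$ neighbours on its own side outside $T$. To see this, give a bad vertex the mass $\log(1/w_j)$, and take a side that carries at least half of the mass. Mark its bad vertices $j>\tau$ independently with probability $1/2$. Let $T$ consist of the marked vertices for which at least half of the neighbours on their own side are unmarked. Each candidate enters $T$ with probability at least $1/4$. So some outcome gives $T$ at least $1/8$ of the total mass, as required.

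Now fix an admissible $T$, and list its vertices, each $16$ times. For $0\le t\le16|T|$, let $t_j$ count the occurrences of $j$ among the first $t$ entries. Let $\mathcal F_t$ be the event that $e(S)\le\tau/32+2t$ and every $j\in T$ has at least $d_j/5-t_j$ neighbours on its own side outside $T$. Since $|T|\le\tau/d_{\min}$ and $d_{\min}\ge1024$, we always have
\[
\tau/32+2t\le\tau/16,\qquad d_j/5-t_j\ge d_j/10 .
\]
Let $j$ be entry number $t+1$, and take a graph in $\mathcal F_t$. Make three choices.
\begin{itemize}
\item Choose a neighbour $x\notin T$ of $j$ on the side of $j$. There are at least $d_j/10$ choices.
\item Choose $j'<j$ on the other side that meets no edge of the cut. By (F1) there are at least $j/2-\tau/16\ge j/4$ choices.
\item Choose a neighbour $y$ of $j'$ that is not adjacent to $j$. Since $d_{j'}\ge d_j$ and $j$ has at most $9d_j/10$ neighbours across the cut, there are at least $d_j/10$ choices.
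\end{itemize}
Switching $jx,j'y$ to $jy,j'x$ gives a graph in $\mathcal F_{t+1}$. To undo the switching it is enough to know the cut edge $j'x$ and the neighbour $y$ of $j$, which leaves at most $\tau d_j/16$ possibilities. Thus
\[
\PP(\mathcal F_t)\le\frac{25\,\tau}{d_j\,j}\,\PP(\mathcal F_{t+1})\le w_j\,\PP(\mathcal F_{t+1}).
\]
Multiplying these inequalities and summing over the at most $2^r$ admissible sets proves (\ref{eq:ES}).

\emph{Step 3: the union bound.} Group the sets $S$ by the integer $m=\lceil\tau\rceil\ge d_{\min}$. In each group, $r\le m/d_{\min}$ and $w_j\le\min\{1,m/j\}$. Also $\sum_j\min\{1,m/j\}^2\le2m$. By (F3), (\ref{eq:ES}) and Lemma~\ref{lem:cut}, the group contributes at most
\[
4\cdot2^{-m/32}\sum_{r\le m/d_{\min}}2^{r+1}\,2^r\,\frac{(2m)^r}{r!}
\le8\cdot2^{-m/32}\,(8e\,d_{\min})^{m/d_{\min}}
\le8\cdot2^{-m/64}.
\]
The last step holds because $d_{\min}$ is large. Summing over $m\ge d_{\min}$ proves (ii).
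\end{proof}

The theorem also tells us how well a set can retain PageRank. For nonempty $S$ with $\vol(S)\le M/2$, let $L(S)$ be the PageRank mass outside $S$ when $\mat v$ is supported on $S$ and proportional to the degrees there.

\begin{corollary}\label{cor:dich}
Let $d_{\min}\to\infty$ and $c=1/32000$. With probability tending to one,
\[
\frac{c^2\Phi^2}{2}\le1-\lambda_2\le2\Phi,\qquad
c\,\alpha(1-\alpha)\,\Phi\le\min_SL(S)\le\frac{\alpha}{1-\alpha}\,\Phi .
\]
In particular, if some graphs with the given degrees have $1-\lambda_2$ bounded away from zero, then almost all do.
\end{corollary}

\begin{proof}
The first pair of bounds follows from Cheeger's inequality. The second follows by a standard argument \cite{ACL}. We have $\bpi=(1-\alpha)\sum_k\alpha^k\mat P^k\mat v$, and the term $k=1$ gives $L(S)\ge\alpha(1-\alpha)e(S)/\vol(S)$. Since $\mat P^k\mat v\le\mat d/\vol(S)$, a mass of at most $e(S)/\vol(S)$ leaves $S$ in each step. Hence $L(S)\le\frac{\alpha}{1-\alpha}e(S)/\vol(S)$. The last assertion holds because $1-\lambda_2\le2\Phi$ for every graph in $\mathcal G(\mat d)$.
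\end{proof}

\section{Concentration of PageRank}\label{sec:pr}

When $\Phi$ is small, PageRank cannot be analysed through expansion. In this section we compare it with $\overline{\bpi}$, as is done for block models in \cite{AKOR}, using the neighbourhood of one vertex at a time. The following lemma replaces independence.

\begin{lemma}\label{lem:nbhd}
For every degree sequence, every vertex $i$ and every $J\subseteq V$, the number $X$ of neighbours of $i$ in $J$ is distributed as a sum of independent random variables with values in $\{0,1,2\}$. Consequently $\operatorname{Var}X\le2\,\EE X$, and
\[
\PP\Big(|X-\EE X|>4\sqrt{\EE X\log n}+6\log n\Big)\le2n^{-4}.
\]
\end{lemma}

The lemma is an application of the half-plane method of Heilmann and Lieb \cite{HL} and Wagner \cite{Wag}, combined with the passage from half-planes to sectors due to Alimohammadi, Anari, Shiragur and Vuong \cite{AASV}. A full proof is given in Appendix~\ref{ap:nbhd}.

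\subsection{Convergence in total variation}

\begin{theorem}\label{th:tv}
For every degree sequence, if $v_i\le K/n$ for all $i$, then
\[
\EE\norm{\bpi-\overline{\bpi}}_1\le\frac{\alpha}{1-\alpha}\sqrt{\frac{2K}{d_{\min}}}.
\]
\end{theorem}

\begin{proof}
Let $\mat h\in[0,b]^n$ be deterministic, and put $m_i(t)=\sum_{j:h_j>t}\overline A_{ij}$. Write $\mat h$ as the integral of the indicators of its level sets. Lemma~\ref{lem:nbhd} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:row}
\EE\big|((\mat A-\overline{\mat A})\mat h)_i\big|\le\int_0^b\sqrt{2m_i(t)}\,dt\le\sqrt{2b\,(\overline{\mat A}\mat h)_i}.
\end{equation}
Take $\mat h=\mat D^{-1}\overline{\bpi}$. It solves $\mat h=(1-\alpha)\mat D^{-1}\mat v+\alpha\mat D^{-1}\overline{\mat A}\mat h$, and $\mat D^{-1}\overline{\mat A}$ is row-stochastic. So we may take $b=K/(nd_{\min})$. As the entries of $\overline{\mat A}\mat h$ sum to one, (\ref{eq:row}) gives $\EE\|(\mat A-\overline{\mat A})\mat h\|_1\le\sqrt{2nb}$. Finally,
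\[
\bpi-\overline{\bpi}=\alpha(\mat I-\alpha\mat P)^{-1}(\mat A-\overline{\mat A})\mat h,
\qquad \norm{(\mat I-\alpha\mat P)^{-1}}_1=\frac1{1-\alpha}.\qedhere
\]
\end{proof}

\subsection{Element-wise convergence}

The entries of $\mat D^{-1}\overline{\bpi}$ may have very different orders of magnitude, so a bound in the maximum norm does not control relative errors. We enclose PageRank between two nonlinear perturbations of $\overline{\bpi}$ instead.

\begin{theorem}\label{th:elem}
Let $\mat d$ be any degree sequence and let $1/(Kn)\le v_i\le K/n$ for all $i$. Suppose that
\[
\eta:=\frac{15K}{1-\alpha}\sqrt{\frac{\log n}{d_{\min}}}\le\frac12 .
\]
Then $\max_i|\pi_i/\overline\pi_i-1|\le2\eta$ with probability at least $1-2n^{-2}$.
\end{theorem}

\begin{proof}
Let $b=K/(nd_{\min})$, $\mat T=\mat D^{-1}\mat A$ and $\overline{\mat T}=\mat D^{-1}\overline{\mat A}$. Obtain $\mat f,\mat g,\mat h$ by applying $b^{-1}\mat D^{-1}$ to $\mat v,\bpi,\overline{\bpi}$, respectively. Then $\mat h\in[0,1]^n$ and
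\[
(\mat I-\alpha\mat T)\mat g=(1-\alpha)\mat f=(\mat I-\alpha\overline{\mat T})\mat h,\qquad
\frac1{d_i}\le\frac{K^2f_i}{d_{\min}} .
\]
Put $y_i=h_i^{3/2}$. The function $t^{3/2}$ is convex and $\frac32$-Lipschitz on $[0,1]$. So the identity $\mat h=(1-\alpha)\mat f+\alpha\overline{\mat T}\mat h$ gives $\mat y\le\frac32(1-\alpha)\mat f+\alpha^{3/2}\overline{\mat T}\mat y$. Since $1-\sqrt\alpha\ge(1-\alpha)/2$, it follows that
\begin{equation}\label{eq:gain}
(\mat I-\alpha\overline{\mat T})(2\mat h-\mat y)\ge\frac{1-\alpha}2\,(\mat f+\alpha\overline{\mat T}\mat y).
\end{equation}

With probability at least $1-2n^{-2}$, the deviation bound of Lemma~\ref{lem:nbhd} holds for all $i$ and all level sets $\{j:h_j>t\}$. Assume this, and define $m_i(t)$ as before. For $0<\gamma\le1$ we have
\[
4\sqrt{m_i(t)\log n}\le\gamma\sqrt t\,m_i(t)+\frac{4\log n}{\gamma\sqrt t},\qquad
\int_0^1\sqrt t\,m_i(t)\,dt=\tfrac23(\overline{\mat A}\mat y)_i .
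\]
Let $\psi(0)=0$ and $|\psi'|\le2$ on $[0,1]$, and apply $\psi$ entrywise. Integrating over $t$ and dividing by $d_i$ gives
\begin{equation}\label{eq:loss}
\big|(\mat T-\overline{\mat T})\psi(\mat h)\big|\le2\gamma\,\overline{\mat T}\mat y+\frac{28K^2\log n}{\gamma\,d_{\min}}\,\mat f .
\end{equation}
Choose $\gamma=\eta(1-\alpha)/4$. Both coefficients in (\ref{eq:loss}) are then at most $\eta(1-\alpha)/2$. The vectors $\mat u_\pm=\mat h\pm\eta(2\mat h-\mat y)$ are of the form $\psi(\mat h)$, so (\ref{eq:gain}) and (\ref{eq:loss}) yield
\[
(\mat I-\alpha\mat T)\mat u_-\le(1-\alpha)\mat f\le(\mat I-\alpha\mat T)\mat u_+ .
\]
The matrix $(\mat I-\alpha\mat T)^{-1}$ is nonnegative. Hence $\mat u_-\le\mat g\le\mat u_+$, and so $|\mat g-\mat h|\le2\eta\,\mat h$.
\end{proof}

\section{Asymptotic PageRank and the mixture formula}\label{sec:mix}

We now ask when PageRank is close to the mixture $\pimix$. We consider degree sequences with the following two properties.

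\medskip
\noindent\textit{Property A}: $d_{\min}\ge\overline d/K$ for a constant $K$.

\smallskip
\noindent\textit{Property B}: $M_k=o(M)$ whenever $k=o(n)$. Equivalently, the normalized degrees $d_i/\overline d$ are uniformly integrable.
\medskip

Both hold if $d_{\max}/d_{\min}$ is bounded. We measure the distance from regularity by
\[
H=\frac1M\sum_i|d_i-\overline d| .
\]

\begin{theorem}\label{th:mix}
Let $\mat v$ be uniform, and assume Properties A and B. Then $\|\bpi-\pimix\|_1\to0$ in probability if and only if
\[
H\cdot\Big(\frac1{\overline d}+\frac{\overline d}{n}\Big)\to0 .
\]
\end{theorem}

\noindent\textit{Discussion:} If the degrees stay away from being constant, the formula holds exactly in the range $1\ll\overline d\ll n$. Below this range a vertex has too few neighbours to average over. Above it, the ban on multiple edges makes vertices of low degree favour those of high degree.

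\begin{proof}
Since $\mat P\bmu=\bmu$, we have
\begin{equation}\label{eq:onestep}
(\mat I-\alpha\mat P)(\bpi-\pimix)=\alpha(1-\alpha)(\mat P\mat v-\bmu).
\end{equation}
So the convergence in the theorem is equivalent to
\begin{equation}\label{eq:goal}
\EE\norm{\mat P\mat v-\bmu}_1\to0 .
\end{equation}
This holds if $H\to0$, because $\|\mat P\mat v-\bmu\|_1\le\|\mat v-\bmu\|_1=H$. By passing to subsequences, it remains to show that (\ref{eq:goal}) holds when $1\ll\overline d\ll n$, and that it forces $H\to0$ when $\overline d$ is bounded or of order $n$.

We begin with a remark for the case $\overline d=o(n)$. Choose $\omega\to\infty$ with $\omega\overline d=o(n)$, and let $V_0=\{i:d_i\le\omega\overline d\}$. By Property B, $\vol(V\setminus V_0)=o(M)$. Two ordered edges $(i,j),(i',j')$ can be switched to $(i,j'),(i',j)$ unless $j'$ is in the closed neighbourhood of $i$ or $i'$ is in that of $j$. If $i,j\in V_0$, then by Property B this excludes only $o(M)$ of the $M$ choices of $(i',j')$, uniformly.

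\emph{Case 1: $1\ll\overline d\ll n$.} A switching that removes $ij$ can be undone in at most $d_id_j$ ways. Hence $\overline A_{ij}\le(1+o(1))d_id_j/M$ uniformly for $i,j\in V_0$. Both $\overline A_{ij}$ and $d_id_j/M$ sum to $M$ over all $i,j$, so
\[
\sum_{i,j}|\overline A_{ij}-d_id_j/M|=o(M).
\]
By Property A, $\|\overline{\mat P}\mat v-\bmu\|_1\le o(M)/(nd_{\min})\to0$. Also, (\ref{eq:row}) with $\mat h=\mat D^{-1}\mat v$ gives $\EE\|(\mat P-\overline{\mat P})\mat v\|_1\le\sqrt{2/d_{\min}}\to0$. This proves (\ref{eq:goal}).

\emph{Case 2: $\overline d$ is bounded.} Assume (\ref{eq:goal}), and put
\[
\epsilon_i(G)=n(\mat P\mat v-\bmu)_i=\sum_{j}\frac{A_{ij}}{d_j}-\frac{d_i}{\overline d}.
\]
Choose two ordered edges $(i,j),(i',j')$ of $G$ independently and uniformly. Switch them if possible, which happens with probability $1-o(1)$, and call the result $G'$. This operation is an involution on graphs with two marked edges, so $(G',i)$ has the same law as $(G,i)$.

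By (\ref{eq:goal}) and Property B, $\epsilon_i(G)\to0$ in probability, and hence so does $\epsilon_i(G')$. Taking the difference, $1/d_j-1/d_{j'}\to0$ in probability. The vertices $j,j'$ are independent with law $\bmu$, and their degrees are integers and are tight by Property B. Therefore $\PP(d_j=d_{j'})\to1$. So some set of vertices of equal degree has $\bmu$-mass $1-o(1)$. It also has $\mat v$-mass $1-o(1)$, because $\mat v\le K\bmu$. Both vectors are constant on this set, so $H\to0$.

\emph{Case 3: $\overline d$ is of order $n$.} Assume (\ref{eq:goal}). Define $W_n(a,b)=\overline A_{\lceil na\rceil\lceil nb\rceil}$ on $(0,1]^2$. By Lemma~\ref{lem:trade}, the rows and columns of $\overline{\mat A}$ are nonincreasing apart from the diagonal entry. So $W_n$ has uniformly bounded variation in each variable, and along a subsequence it converges in $L^1$ to a symmetric kernel $W$ that is nonincreasing in each variable. The function $w(a)=\int W(a,b)\,db$ is nonincreasing, and it is bounded away from zero by Property A. By Jensen's inequality, (\ref{eq:goal}) implies $\|\overline{\mat P}\mat v-\bmu\|_1\to0$, and so
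\begin{equation}\label{eq:limit}
\int\frac{W(a,b)}{w(b)}\,db=\frac{w(a)}{\int w}\qquad\text{for almost every }a .
\end{equation}
It suffices to show that $w$ is constant.

For distinct vertices $a,b,a',b'$, switching is a bijection, so
\[
\EE\big[A_{ab}A_{a'b'}(1-A_{ab'})(1-A_{a'b})\big]=\EE\big[A_{ab'}A_{a'b}(1-A_{ab})(1-A_{a'b'})\big].
\]
The terms of degree four cancel. Each remaining monomial is a pair of disjoint edges or a path with three edges. Sum the identity with each vertex ranging over an interval. Quadruples with a repeated vertex contribute $O(n^3)$. By (\ref{eq:row}), applied first to the end edges of a path and then to its middle edge, replacing $\mat A$ by $\overline{\mat A}$ changes each expected sum by $O(n^{7/2})$. The same holds for pairs of disjoint edges. In the limit, the numbers
\[
p=W(a,b),\quad q=W(a',b'),\quad x=W(a,b'),\quad y=W(a',b)
\]
therefore satisfy $pq(1-x-y)=xy(1-p-q)$ almost everywhere. This can be rewritten as
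\[
(1-q)(xy-pq)=p(x-q)(y-q).
\]
If $a<a'$ and $b<b'$, then $x$ and $y$ lie between $q$ and $p$. So
\begin{equation}\label{eq:sign}
xy-pq\ge p(x-q)(y-q)\ge0 ,
\end{equation}
where for $q=1$ all terms vanish. On the other hand, $xy-pq$ is antisymmetric in $(b,b')$, so (\ref{eq:limit}) gives, for almost all $a<a'$,
\[
\iint_{b<b'}\Big(\frac1{w(b')}-\frac1{w(b)}\Big)(xy-pq)\,db\,db'
=\iint\frac{xy-pq}{w(b')}\,db\,db'=0 .
\]
Hence $xy=pq$ almost everywhere on $\{w(b)\ne w(b')\}$. Integrating over $a'$ shows that $W(\cdot,b)/w(b)=W(\cdot,b')/w(b')$ for almost all such pairs.

If $w$ is not constant, it follows that $W(a,b)=w(a)w(b)/\int w$. Then $xy=pq$ almost everywhere, while $p(x-q)(y-q)>0$ whenever $w(a)>w(a')$ and $w(b)>w(b')$. This contradicts (\ref{eq:sign}).
\end{proof}

Theorem~\ref{th:elem} gives an element-wise form of the mixture formula, which does not need Properties A and B.

\begin{corollary}\label{cor:elem}
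Let $d_{\min}\gg\log n$ and $M_{d_{\max}}=o(M)$. If $1/(Kn)\le v_i\le K/n$ for all $i$ and a constant $K$, then $\max_i|\pi_i/\pi^{\mathrm{mix}}_i-1|\to0$ in probability.
\end{corollary}

\begin{proof}
Put $\rho=M_{d_{\max}}/M$, so that $\rho\ge d_{\max}/n$. Gao and Ohapkin \cite[Theorem 1]{GO} proved that if $\rho\to0$, then $\overline A_{ij}=(1+O(\rho))\,d_id_j/(M+d_id_j)$ uniformly in $i\ne j$. Thus
\[
(\overline{\mat P}\mat v)_i=(1+O(\rho))\,\mu_i\sum_{j\ne i}\frac{v_j}{1+d_id_j/M}.
\]
The sum lies between $1-K(1+d_{\max})/n$ and $1$, so $|\overline{\mat P}\mat v-\bmu|\le O(\rho)\bmu$. Identity (\ref{eq:onestep}) also holds for $\overline{\mat P}$ and $\overline{\bpi}$. The matrix $(1-\alpha)(\mat I-\alpha\overline{\mat P})^{-1}$ is nonnegative and fixes $\bmu$. Hence $|\overline{\bpi}-\pimix|\le O(\rho)\,\alpha\bmu\le O(\rho)\,\pimix$, and Theorem~\ref{th:elem} completes the proof.
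\end{proof}

\section{Examples}\label{sec:ex}

\emph{Power laws.} We first note that $M_{d_{\max}}\le M/3$ implies $\Phi=1$. If $l\ge d_{\max}$, then $kl\ge M_k$, so the numerator in (\ref{eq:Phi}) is at least $M-M_l+M_k$. If $l<d_{\max}$, the numerator is at least $M/3\ge M_l$.

Now suppose that $d_k\le K\overline d\,(n/k)^{1/(\beta-1)}$ for a fixed exponent $\beta>2$, and that $d_{\max}=o(n)$. Then $M_k/M=O((k/n)^{(\beta-2)/(\beta-1)})$, so Property B holds and $M_{d_{\max}}=o(M)$. If $d_{\min}\to\infty$, the conductance is bounded below with probability tending to one. If $d_{\min}\gg\log n$, the mixture formula with uniform restarts holds element-wise, even when $d_{\max}/d_{\min}\to\infty$.

\emph{Two degrees of linear size.} Let $20$ divide $n$. Give half of the vertices degree $3n/5$ and the other half degree $2n/5$. The ratio of degrees is $3/2$, yet by Theorem~\ref{th:mix} the mixture formula fails. It does hold for the Chung--Lu graph with these expected degrees \cite{AKOR}. So the two models have different PageRank at leading order.

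\emph{A forced bottleneck.} Let $1\ll r\ll m\ll n$, with $m$ even. Take $r$ vertices of degree $n-1$, $m$ vertices of degree $m$, and all others of degree $r$. The choice $(k,l)=(r,r+m)$ gives $\Phi=O(r/m+m/n)\to0$. No graph with these degrees is an expander, although $d_{\min}\to\infty$.

\emph{Fixed minimum degree.} Fix $r$ and $m\ge3$, and let $n\to\infty$. Join $r$ vertices to all others. On the remaining vertices prescribe the additional degrees $m-1$ for $m$ vertices, $1$ for $m(m-1)$ vertices, and $0$ for the rest. Then $d_{\min}=r$.

The additional edges may form $m$ stars. In that graph, a set $S$ not containing vertex $1$ has $e(S)\ge|S|$ and spans at most $r|S|$ edges. So the conductance, and hence $\Phi$, is at least $1/(2r+1)$. But with a positive probability that does not depend on $n$, the additional edges form an $m$-clique and a matching, and then $\phi(G)\le r/(m-1)$. As $m$ is arbitrary, no constant in Theorem~\ref{th:cond}(ii) works with probability tending to one for all sequences of a fixed minimum degree.

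\section{Conclusions}

We have shown that, once the minimum degree diverges, the degree sequence determines the order of the conductance of almost every simple graph that realizes it, and that this order is the largest possible. A set whose conductance is much smaller than $\Phi(\mat d)$ is therefore not explained by the degrees. Under the same assumption, the degrees determine PageRank with near-uniform restarts in total variation. Under Properties A and B we have also found the exact range of the mixture formula for uniform restarts.

Several questions remain open. We do not know whether a version of Theorem~\ref{th:cond} holds from minimum degree three, or what the exact order of $1-\lambda_2$ is between $\Phi^2$ and $\Phi$. We have not characterized the stronger expansion assumed in \cite{AKOR}, namely that all nontrivial eigenvalues tend to zero. Finally, $\overline{\bpi}$ is defined through $\EE\mat A$, for which we have no explicit formula that covers all degree sequences.

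\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{ap:cut}

We show that
\begin{equation}\label{eq:ratio}
\PP(e(S)=k)\le\tfrac12\,\PP(e(S)=k+2)\qquad\text{whenever }k+2\le\tau/8 .
\end{equation}
This gives $\PP(e(S)\le t)\le\frac12\PP(e(S)\le t+2)$ for $t+2\le\tau/8$. Applying it $\lfloor\tau/32\rfloor$ times, starting from $t=\tau/16$, proves the lemma. Write $c_j$ for the number of cut edges at $j$, so that $\sum_jc_j=2e(S)$.

\subsection{The case $\tau=B$}

Take a graph with $e(S)=k$, a bad vertex $j$ and its partner $j'$ from (F2). Put $g=c_j+c_{j'}$. There are at least $d_j-g$ neighbours $x$ of $j$ on the side of $j$ that are not adjacent to $j'$. Likewise there are at least $d_{j'}-g$ neighbours $y$ of $j'$ on the side of $j'$ that are not adjacent to $j$. Switching $jx,j'y$ to $jy,j'x$ raises $e(S)$ by two. Give this switching the weight $1/d_{j'}$.

Since $d_{j'}\ge d_j$, the switchings at $j$ have total weight at least $d_j-2g$. The pairs $\{j,j'\}$ are disjoint, so the total weight is at least $B-4k\ge\tau/2$. A graph with $e(S)=k+2$ receives weight at most
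\[
\sum_{j\text{ bad}}\frac{c_jc_{j'}}{d_{j'}}\le\sum_jc_j=2(k+2)\le\frac\tau4 .
\]
This proves (\ref{eq:ratio}).

\subsection{The case $\tau=\Phi s/1000\ge B$}

Here $s\ge1000\tau$. An edge $ab$ with $a<b$ is \emph{clean} if $a$ and $b$ are good, lie on the same side, and $8c_b\le a$. When $e(S)=k$, the number of edges that are not clean is at most $B+k+16k\le4\tau$.

An ordered pair of edges $(ab,xy)$, with $a<b$ and $x<y$, is \emph{compatible} if
\begin{itemize}
\item $ab$ is clean;
\item $x$ and $y$ are good and lie on the side opposite to $a$ and $b$;
\item $a<x$ and $a\cdot y\ge16\tau$, where $a\cdot y$ is the product of the labels.
\end{itemize}

\medskip
\noindent\emph{Step 1: every graph with $e(S)=k$ has at least $100\tau^2$ compatible pairs.}
In this step we write each edge with its smaller end first. For $m\ge0$ put
\[
\ell_m=2^{-m}\sqrt{32\tau},\qquad u_m=2^m\sqrt{32\tau},\qquad Z_m=\{j\in V:\ell_m<j\le u_m\},
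\]
and define the sets of edges
\[
R_m=\{ab:a>\ell_m,\ b>u_m\},\qquad R_m^+=\{ab:a>\ell_{m+1},\ b>u_m\}\supseteq R_m\cup R_{m+1}.
\]
Since $\ell_{m+1}u_m=16\tau$, any two clean edges of $R_m^+$ on opposite sides are compatible in one of the two orders.

The sets $Z_m$ increase from $Z_0=\emptyset$ to $V$. Let $m_1$ be the first index with $\vol(Z_m)>s/8$, and $m_2$ the first with $\vol(Z_m)\ge M-s/8$. Then $1\le m_1\le m_2$. For $m_1\le m<m_2$, apply (\ref{eq:quad}) and (\ref{eq:Phi}) to the integers $\lfloor\ell_m\rfloor$ and $\min\{n,\lfloor u_m\rfloor\}$, whose product is at most $32\tau$. We obtain
\[
2|R_m|\ge\Phi s/8-64\tau=61\tau .
\]
So one of the sides contains at least $10\tau$ clean edges of $R_m$. Choose such a side and call it \emph{major} for $m$.

Call an edge $ab$ \emph{central} if $a>\ell_{m_2}$ and, in addition, $a\le\ell_{m_1}$ or $b>u_{m_1-1}$. An edge that is not central has an end outside $Z_{m_2}$, or an end in $Z_{m_1-1}$, or both labels at most $\sqrt{32\tau}$. There are at most $s/4+16\tau$ such edges. Each side spans at least $(s-k)/2$ edges. So each side has at least $200\tau$ clean central edges.

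There are now three possibilities.
\begin{enumerate}
\item[(a)] $m_1=m_2$. Then all central edges lie in $R^+_{m_1-1}$, which gives at least $(200\tau)^2$ compatible pairs.
\item[(b)] Two consecutive indices $m,m+1\in[m_1,m_2)$ have different major sides. Then $R_m^+$ gives at least $(10\tau)^2$ compatible pairs.
\item[(c)] $m_1<m_2$, and the same side is major for all $m\in[m_1,m_2)$. Let $ab$ be a clean central edge on the other side. If $a\le\ell_{m_1}$, choose $m\in[m_1,m_2)$ with $\ell_{m+1}<a\le\ell_m$. Then $(ab,xy)$ is compatible for every clean $xy\in R_m$ on the major side. If $a>\ell_{m_1}$, then $ab$ lies in $R^+_{m_1-1}$, which contains $R_{m_1}$. In both cases $ab$ belongs to at least $10\tau$ compatible pairs. This gives at least $2000\tau^2$ pairs in all.
\end{enumerate}

\noindent\emph{Step 2: a compatible pair can be switched with conditional probability at least $1/2$.}
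Fix vertices $a,b,x,y$ that satisfy those conditions for compatibility that do not involve the graph. Let
\[
\mathcal C=\{e(S)=k,\ ab\in G,\ xy\in G,\ 8c_b\le a\}.
\]
If $i,i'$ lie on the same side and differ from $b$, then $e(S)$ and $c_b$ are constant on $(i,i')$-equivalence classes. This lets us apply the second inequality of Lemma~\ref{lem:trade}.

First let $x'\le x$ lie on the side of $x$. The lemma gives $\PP(\mathcal C,\,xb\in G)\le\PP(\mathcal C,\,x'b\in G)$. By (F1) there are more than $x/2$ such vertices $x'$. Summing over them,
\[
\frac x2\,\PP(\mathcal C,\,xb\in G)\le\EE[\mathbf 1_{\mathcal C}\,c_b]\le\frac a8\,\PP(\mathcal C).
\]
As $a<x$, we get $\PP(\mathcal C,\,xb\in G)\le\PP(\mathcal C)/4$.

Next let $a'\le a$ lie on the side of $a$, and $y'\le y$ on the side of $y$. Note that $a'\ne b$, since $a<b$. Applying the lemma to $(a,a')$ and then to $(y,y')$ gives
\[
\PP(\mathcal C,\,ay\in G)\le\PP(\mathcal C,\,a'y\in G)\le\PP(\mathcal C,\,a'y'\in G).
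\]
By (F1) there are more than $a\cdot y/4\ge4\tau$ pairs $(a',y')$. On $\mathcal C$, at most $k\le\tau$ of them are edges. Hence $\PP(\mathcal C,\,ay\in G)\le\PP(\mathcal C)/4$.

\medskip
\noindent\emph{Step 3: counting.}
Switching a compatible pair $ab,xy$ to $ay,xb$ raises $e(S)$ by two. It is undone by naming an ordered pair of cut edges and the side of $a$, so in at most $2(k+2)^2\le\tau^2$ ways. Summing Step 2 over all quadruples and using Step 1, we get
\[
50\tau^2\,\PP(e(S)=k)\le\tau^2\,\PP(e(S)=k+2).
\]
This proves (\ref{eq:ratio}). \qed

\section{Proof of Lemma~\ref{lem:nbhd}}\label{ap:nbhd}

Let $\mathbb H=\{w\in\mathbb C:\operatorname{Re}w>0\}$. We use the following standard fact. \emph{Let $\Omega\subseteq\mathbb C^p$ be open and connected, and let the polynomial $f(z,w)$ have no zero in $\Omega\times\mathbb H$. Then the coefficient of each power $w^k$ either vanishes identically or has no zero in $\Omega$.}

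Indeed, let $m$ be the degree of $f$ in $w$. The leading coefficient is the locally uniform limit of $w^{-m}f(z,w)$ as $w\to+\infty$, so it has no zero in $\Omega$ by Hurwitz's theorem. By the Gauss--Lucas theorem, $\partial_w^kf$ then has no zero in $\Omega\times\mathbb H$ for $k\le m$. Let $w\downarrow0$ and apply Hurwitz's theorem again.

The polynomial
\[
\prod_{j\ne i}(1+z_jx_j)\prod_{\substack{a<b\\ a,b\ne i}}(1+x_ax_b)
\]
has no zero when all its variables lie in $\mathbb H$. Extract the coefficient of $\prod_{j\ne i}x_j^{d_j}$, one variable at a time. The result is
\[
g(z)=\sum_F\ \prod_{j:\,ij\in F}z_j ,
\]
where $F$ runs over the simple graphs on $V$ in which every $j\ne i$ has degree $d_j$. This polynomial is nonzero, so it has no zero in $\mathbb H^{n-1}$. By the handshake lemma, the degree of each of its monomials is congruent to $d_i$ modulo two. Let $\varepsilon\in\{0,1\}$ be this residue.

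Substitute $z_j=s\sqrt w$ for $j\in J$ and $z_j=t\sqrt w$ otherwise, where $w\in\mathbb H$ and $|\arg s|,|\arg t|<\pi/4$. All $z_j$ then lie in $\mathbb H$. After division by $(\sqrt w)^\varepsilon$ we have a polynomial in $s,t,w$ with no zero in this region. Its coefficient of $w^{(d_i-\varepsilon)/2}$ is $|\mathcal G(\mat d)|\,\EE[s^Xt^{d_i-X}]$, which therefore has no zero either. Taking $s=\sqrt\zeta$ and $t=1/\sqrt\zeta$ shows that $\EE\,\zeta^X\ne0$ for all $\zeta\in\mathbb H$.

A real polynomial with positive leading coefficient and no zero in $\mathbb H$ is a product of factors of degree at most two with nonnegative coefficients. Normalized to equal one at $\zeta=1$, these factors are generating functions of variables $Y$ with values in $\{0,1,2\}$. This proves the first claim. Since $Y^2\le2Y$, we have $\operatorname{Var}X\le2\,\EE X$. Bernstein's inequality then gives
\[
\PP(|X-\EE X|\ge u)\le2\exp\Big(-\frac{u^2}{4\,\EE X+4u/3}\Big),
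\]
and the choice $u=4\sqrt{\EE X\log n}+6\log n$ completes the proof. \qed

\end{document}
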